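\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{\bf Using quantiles of a calibrated discrepancy model to attain the minimax trade-off between bias and cost in ABC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Bayesian computation (ABC) replaces likelihood evaluations by simulations, which are often expensive. The early rejection MCMC (ejMCMC) of Cao, Wang and Zhou saves simulations by capping the ABC kernel at a predicted quantile of the discrepancy, and pays with a bias. We ask whether another use of the same discrepancy model gives less bias at the same cost. If the model is correct, the answer is no among Markov chains that move between simulated pairs: for the posterior mass it discards, ejMCMC with a suitable independence proposal needs the fewest simulations per relaxation time. We then let the model be wrong by a factor of up to $\Gamma$ in density, require it to pass finitely many calibration checks, and measure the total variation error for the parameter alone. In the limit of vanishing calibration tolerance, we find the exact minimax error at every budget. The competitors are all adaptive algorithms that return pairwise independent draws, and all Markov chains charged for their uniform mixing time. Restoring the discarded mass from the model multiplies the error bound of ejMCMC by $(\Gamma-1)/(\Gamma+1)$. This variant does not need $\Gamma$, is within one simulation per draw of the optimum, and is exactly optimal when simulations miss the support of the kernel often enough. Only simulator calls are charged, and no smoothness in the parameter is assumed.
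\end{abstract}

\section{Introduction}

When a likelihood cannot be evaluated but data can be simulated, approximate Bayesian computation (ABC) weights each parameter value by a kernel applied to the discrepancy between simulated and observed data. Marjoram et al.\ (2003) placed this weight inside a Metropolis--Hastings algorithm. Picchini (2014) noted that some proposals can then be rejected before anything is simulated.

A statistical model of the discrepancy allows larger savings. Wilkinson (2014) used Gaussian processes (GPs) to rule out parts of the parameter space. Gutmann and Corander (2016) and J\"arvenp\"a\"a et al.\ (2018) computed the posterior from a GP discrepancy model alone (GP-ABC). Delayed acceptance (Everitt and Rowi\'nska, 2021) and multifidelity ABC (Prescott and Baker, 2020) use a cheap approximation but keep the target unchanged. The ejMCMC algorithm of Cao, Wang and Zhou (2024) lies between these extremes. It replaces the weight $K(\Delta)$ by $\min\{K(\Delta),K(h(\theta))\}$, where $h(\theta)$ is a predicted quantile of the discrepancy $\Delta$, at one level $a$ for all $\theta$. Its authors show that $a$ trades accuracy against speed. They do not ask how good this trade is.

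Existing optimality results do not answer that question. For ABC, Fearnhead and Prangle (2012) and Forrow and Baker (2021) optimize the allocation of simulations with the target held fixed, and Lee and {\L}atuszy\'nski (2014) study the mixing and cost of exact kernels. Johndrow, Pillai and Smith (2020) give lower bounds for approximate MCMC based on subsampling. The closest work concerns approximate rejection sampling. There, clipping the importance weight at a constant is optimal in several senses (Block and Polyanskiy, 2023; Flamich and Wells, 2024; Verine et al., 2024). Shin, Pang and Jun (2026) and Kurennoy, Yarullin and Reid (2026) obtain the exact minimax error for bounded weights. In that problem the candidates are independent draws from a given proposal, and the output must be one of them. An ABC sampler has neither restriction. It can choose adaptively where to simulate, repeat simulations, and return a parameter at which it has never simulated.

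We determine the best trade-off that a given discrepancy model allows, counting only simulator calls.
\begin{enumerate}[(i)]
\item Suppose the model is correct. Among Markov chains whose states are simulated pairs and which discard at most as much posterior mass, ejMCMC with a suitable proposal minimizes the number of simulations per relaxation time (Theorem~\ref{th:pairs}).
\item Suppose only that the model is correct up to a factor $\Gamma$ and passes finitely many calibration checks. We give the exact minimax total variation error at every budget, as the calibration tolerance tends to zero (Theorem~\ref{th:minimax}). The lower bound covers adaptive algorithms that return pairwise independent draws. It also covers uniformly ergodic chains on arbitrary state spaces, reversible or not, charged for their uniform mixing time.
\item In the same setting, a small change to ejMCMC comes within one simulation per draw of the optimum for all $\Gamma$ at once. It is exactly optimal if the kernel vanishes with probability at least $\Gamma a$ and $a(1+\Gamma)\le1$ (Theorem~\ref{th:completed}).
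\end{enumerate}

Several ingredients are borrowed. Clipping a weight and imputing the remainder from a model is the idea behind the SWITCH and CAB estimators in off-policy evaluation (Wang, Agarwal and Dud\'ik, 2017; Su et al., 2019); Ma et al.\ (2021) prove minimax optimality up to constants for an estimator of that type. Early acceptance appears in Prescott and Baker (2020). Density ratio neighbourhoods, and the role of quantiles in their extreme points, are familiar from sensitivity analysis (Tan, 2006; Dorn and Guo, 2023). Our main lower bound combines a hypercube argument in the manner of Assouad (1983) with a perturbation bound for uniformly ergodic chains, as in Mitrophanov (2005).

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:method} presents the algorithm and the results, Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

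\section{Approximate Bayesian computation with a discrepancy model}
\label{sec:background}

\subsection{Basic notation}

Let $\Pi$ be a prior distribution with positive density $\pi$ on a Borel set $\Theta\subset\mathbb{R}^p$. The observed data and the threshold $\varepsilon$ are fixed. The kernel $K=K_\varepsilon:\mathbb{R}\to[0,1]$ is nonincreasing and left-continuous. The usual kernels, extended by $1$ to negative arguments, have this form.

A \emph{simulator} is a Markov kernel $P=(P_\theta)$ from $\Theta$ to $\mathbb{R}$. Each call at $\theta$ returns a fresh discrepancy $\Delta\sim P_\theta$. For a function $\psi(\theta,z)$ we write $P_\theta\psi=\int\psi(\theta,z)P_\theta(dz)$ and $\Pi P\psi=\int P_\theta\psi\,\Pi(d\theta)$. The ABC likelihood, evidence and posterior are
\[
L_P(\theta)=P_\theta K,\qquad Z_P=\Pi(L_P),\qquad \mu_P(d\theta)=L_P(\theta)\Pi(d\theta)/Z_P .
\]
We use the total variation distance $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

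A \emph{discrepancy model} is a known Markov kernel $F$ of the same type, such as the predictive distribution of a fitted GP. We assume $Z:=Z_F>0$. The GP-ABC posterior is $\mu_F$. For $0<u<1$ put
\[
h_u(\theta)=\inf\{z:F_\theta((-\infty,z])\ge u\},\qquad c_u(\theta)=K(h_u(\theta)),\qquad B(u)=\Pi(c_u)/Z .
\]
Both $c_u$ and $B(u)$ are nonincreasing and left-continuous in $u$, and $\int_0^1B(u)\,du=1$. Our bounds depend on the model through
\[
D^+(t)=\int_0^1(B(u)-t)_+\,du,\qquad D^-(t)=\int_0^1(t-B(u))_+\,du .
\]
We write $\delta_a=D^+(B(a))$. For a function $c\ge0$ on $\Theta$, let
\[
r_c^+(\theta)=F_\theta(K-c(\theta))_+,\qquad r_c^-(\theta)=F_\theta(c(\theta)-K)_+ .
\]

\subsection{Early rejection MCMC}

Let $c=K\circ h$, which we call the \emph{cap}. From the state $(\theta,\Delta)$, ejMCMC proposes $\theta^*\sim q(\cdot\mid\theta)$ and $\Delta^*\sim P_{\theta^*}$. It accepts when a uniform variable $w$ satisfies
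\[
w<R\,\frac{\min\{K(\Delta^*),c(\theta^*)\}}{\min\{K(\Delta),c(\theta)\}},\qquad
R=\frac{\pi(\theta^*)q(\theta\mid\theta^*)}{\pi(\theta)q(\theta^*\mid\theta)} .
\]
The simulation is skipped if this inequality already fails with $c(\theta^*)$ in the numerator. The invariant law is proportional to $\min\{K(z),c(\theta)\}\Pi(d\theta)P_\theta(dz)$. Cao, Wang and Zhou (2024) take $h$ to be the predicted $a$-quantile, so that $c=c_a$.

\subsection{Samplers and their cost}
\label{sec:cost}

Let $\cP$ be a class of simulators. A \emph{procedure} is a randomized algorithm that calls the simulator at adaptively chosen parameters and stops almost surely. It may know $\Pi$, $K$, $F$ and $\cP$. We consider two kinds of sampler.

A \emph{batch sampler} is a procedure that returns $m$ parameter values. For each $P\in\cP$, these must be pairwise independent with a common law $\nu_P$. If $N$ is the number of calls, its cost is $\sup_{P\in\cP}\E_PN/m$. The size $m$ is arbitrary, so any learning can be shared between draws. Every procedure that returns one parameter value is a batch sampler with $m=1$.

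A \emph{chain sampler} is a Markov chain on a standard Borel space, with the parameter a fixed function of the state, whose transition is carried out by a procedure. Let $Q_P$ be its kernel, and define the uniform mixing time
\[
\tau_P=\sum_{j\ge0}\sup_{x,x'}\|Q_P^j(x,\cdot)-Q_P^j(x',\cdot)\| .
\]
We require $\sup_{P\in\cP}\tau_P<\infty$. Let $\nu_P$ be the stationary law of the parameter, and let $n_P$ be the expected number of calls in one transition at stationarity. The cost is $(\sup_{P\in\cP}n_P)(\sup_{P\in\cP}\tau_P)$. Independent sampling has $\tau_P=1$, so the two notions of cost agree in that case.

The \emph{error} of a sampler of either kind is $\sup_{P\in\cP}\|\nu_P-\mu_P\|$.

\section{An optimal early rejection method}
\label{sec:method}

\subsection{Early rejection MCMC with early acceptance}

The algorithm takes three bounded measurable functions on $\Theta$: a floor $l\ge0$, a cap $c\ge l$, and an imputed term $r\ge0$. Put
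\[
\phi(\theta,z)=\big(\min\{K(z),c(\theta)\}-l(\theta)\big)_+,\qquad e=c-l+r .
\]
The part $\phi$ of the kernel is simulated, and $r$ stands in for the rest.

\medskip
\noindent\textbf{Algorithm 1.} One transition from $(\theta,W)$, where $0<W\le e(\theta)$.
\begin{enumerate}
\item Draw $\theta^*\sim q(\cdot\mid\theta)$ and $w\sim\mathcal{U}(0,1)$.
\item If $w\ge R\,e(\theta^*)/W$, stay at $(\theta,W)$ and stop (early rejection).
\item With probability $r(\theta^*)/e(\theta^*)$, move to $(\theta^*,e(\theta^*))$ and stop (early acceptance).
\item Simulate $\Delta^*$ at $\theta^*$ and set $W^*=e(\theta^*)\phi(\theta^*,\Delta^*)/\{c(\theta^*)-l(\theta^*)\}$. Move to $(\theta^*,W^*)$ if $w<RW^*/W$, and stay otherwise.
\end{enumerate}

The choice $l=r=0$ gives ejMCMC. We call the choice
\[
l=0,\qquad c=c_a,\qquad r=r^+_{c_a}
\]
\emph{completed ejMCMC}. It adds back the weight that the model expects the cap to remove, which is a one-dimensional integral.

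\begin{proposition}
\label{prop:algorithm}
Let $\tilde L_P(\theta)=P_\theta\phi+r(\theta)$, and suppose $\tilde Z_P=\Pi(\tilde L_P)>0$. Algorithm 1 satisfies detailed balance for a law $\bar\nu$ whose $\theta$-marginal is $\tilde L_P\Pi/\tilde Z_P$. With the independence proposal $q\propto\pi e$, it makes $\Pi(c-l)/\Pi(e)$ calls per transition on average, and
\[
Q_P(x,\cdot)\ge\frac{\tilde Z_P}{\Pi(e)}\,\bar\nu\quad\text{for all }x,\qquad\text{so that}\qquad\tau_P\le\frac{\Pi(e)}{\tilde Z_P}.
\]
\end{proposition}

With this proposal, the screening of step 2 is already done by $q$. Section~\ref{sec:uniform} shows that, for the uniform kernel, proposing from the prior and rejecting early gives the same cost bound.

\subsection{Optimality of the quantile rule}

Under the model, a cap $c$ removes the fraction $\Pi(r_c^+)/Z$ of the posterior mass. By Proposition~\ref{prop:algorithm}, its cost is governed by $\Pi(c)/Z$.

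\begin{proposition}
\label{prop:quantile}
\begin{enumerate}[(i)]
\item For every integrable $c\ge0$ and every $a\in(0,1)$,
\[
\Pi(r_c^+)/Z\ \ge\ \delta_a-a\{\Pi(c)/Z-B(a)\},
\]
with equality if and only if $c_{a+}\le c\le c_a$ almost everywhere.
\item There are bounded functions $g_t\ge0$, $t\ge0$, nondecreasing in $t$, such that $\Pi(g_t)=tZ$ and $\Pi(r^\pm_{g_t})=ZD^\pm(t)$. They interpolate the quantile caps: $g_{B(a)}=c_a$ almost everywhere.
\end{enumerate}
\end{proposition}

Part (i) is the variational characterization of quantiles (Koenker and Bassett, 1978), integrated over the prior. It identifies $a$ as an exchange rate between bias and cost, which is why the level should not vary with $\theta$.

Now compare ejMCMC with chains that need not use a cap at all. A \emph{pair chain} is a Markov chain on $\Theta\times\mathbb{R}$ whose transition is a procedure, and whose next state is either the current state or a pair $(\theta,\Delta)$ simulated during that transition. It may make any number of calls and need not be reversible. Let $\nu$ be an invariant law and start from $X_0\sim\nu$. Let $n$ be the expected number of calls in one transition, and put
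\[
\Gap=\inf_f\frac{\E\{f(X_1)-f(X_0)\}^2}{2\operatorname{Var}f(X_0)},
\]
the infimum being over nonconstant $f\in L^2(\nu)$. The relaxation time is $1/\Gap$. We say that $\nu$ \emph{discards at most $\delta$} if
\[
(1-\delta)\,\nu(d\theta,dz)\le K(z)\Pi(d\theta)F_\theta(dz)/Z .
\]
That is, $\nu$ arises from the joint ABC posterior by deleting mass at most $\delta$ and renormalizing.

\begin{theorem}
\label{th:pairs}
Suppose that the simulator is $F$ and that $B(a)>0$. Every pair chain whose invariant law discards at most $\delta_a$ satisfies
\begin{equation}
\label{eq:pairs}
n\ \ge\ \frac{B(a)}{1-\delta_a}\,\Gap .
\end{equation}
The ejMCMC algorithm with $h=h_a$ and independence proposal $q\propto\pi c_a$ is such a chain, and it attains equality with $\Gap>0$. If $B$ is continuous at $a$, every such chain that attains equality with $\Gap>0$ has the same invariant law as this ejMCMC.
\end{theorem}

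Thus both the minimum in the ejMCMC weight and the constant quantile level follow from optimality.

\subsection{The minimax error at a given budget}

Theorem~\ref{th:pairs} requires the chain to carry a simulated discrepancy. Usually only $\theta$ is of interest. If $F$ were known to be correct, we could then sample $\mu_F$ without simulating, so simulations serve only as protection against errors in $F$. We describe such errors as follows.

Fix $1<\Gamma\le\infty$, a tolerance $0<\eta<1/3$, and a finite set $\Psi$ of bounded measurable functions on $\Theta\times\mathbb{R}$ that contains $K$. Let $\cP(\Gamma,\Psi,\eta)$ be the class of simulators $P$ such that
\begin{equation}
\label{eq:class}
\Gamma^{-1}F_\theta\le P_\theta\le\Gamma F_\theta\ \text{ for all }\theta,\qquad
|\Pi P\psi-\Pi F\psi|\le\eta Z\ \text{ for all }\psi\in\Psi .
\end{equation}
The first condition is dropped when $\Gamma=\infty$. The second says that the model is calibrated for finitely many prior predictive averages, which a pilot run can estimate. Put
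\[
\gamma=\frac1\Gamma,\qquad\kappa=\frac{1-\gamma}{1+\gamma},
\]
and for $b\ge0$ define
\begin{equation}
\label{eq:frontier}
\cE_\Gamma(b)=\kappa\min_{t\ge0}\Big[\max\{D^+(b+t),D^-(t)\}+\gamma\min\{D^+(b+t),D^-(t)\}\Big].
\end{equation}
The minimum exists because the bracket is continuous and tends to infinity with $t$.

For a minimizer $t$, write $\delta^+=D^+(b+t)$ and $\delta^-=D^-(t)$, and set
\begin{equation}
\label{eq:optimal}
l=g_t,\qquad c=g_{b+t},\qquad r=l+\alpha^+r_c^+-\alpha^-r_l^-,\qquad
\alpha^\pm=1-(1-\gamma)\frac{\min(\delta^+,\delta^-)}{\delta^\pm},
\end{equation}
where $0/0=0$. Then $\gamma\le\alpha^\pm\le1$. Also $r\ge0$, since $r_l^-\le l$.

\begin{theorem}
\label{th:minimax}
Let $b\ge0$ and $\cP=\cP(\Gamma,\Psi,\eta)$.
\begin{enumerate}[(i)]
\item For every choice of $\Psi$ and $\eta$, each batch or chain sampler of cost at most $b$ has error at least $\cE_\Gamma(b)$.
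\item Take $l,c,r$ from \eqref{eq:optimal}, and suppose $\Psi$ contains $(K-c)_+$ and $(l-K)_+$. Then Algorithm 1 with $q\propto\pi e$ has cost at most $b/(1-3\eta)$ and error at most $\{\cE_\Gamma(b)+2\eta\}/(1-\eta)$.
\end{enumerate}
\end{theorem}

The two bounds meet as $\eta\to0$. Three calibration checks suffice to reach $\cE_\Gamma(b)$, and no finite number of further checks improves on it.

\medskip
\noindent\textit{Remark.} By \eqref{eq:frontier}, $\cE_\Gamma(b)=0$ if and only if $b\ge B(0+)-B(1-)$. Suppose that $F_\theta$ is a nondegenerate Gaussian law, that $K=1$ on $(-\infty,0]$, and that $K=0$ beyond $\varepsilon$. This threshold is then $1/Z$, the cost of plain rejection ABC under $F$. So a sampler that is exact on $\cP$ gains nothing from the GP in the sense of Section~\ref{sec:cost}, however close $\Gamma$ is to $1$. Any gain requires some bias.

\subsection{Selection of the algorithm when $\Gamma$ is unknown}

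The choice \eqref{eq:optimal} depends on $\Gamma$, which is rarely known. Completed ejMCMC does not. The next theorem shows that it loses little, and that it loses nothing under the following condition.

\begin{assumption}
\label{assum:miss}
$a(1+\Gamma)\le1$, and $F_\theta(\{z:K(z)=0\})\ge\Gamma a$ for almost every $\theta$.
\end{assumption}

For $a=0.05$ and $\Gamma=2$, this asks that a simulation be predicted to miss the support of the kernel at least one time in ten.

\begin{theorem}
\label{th:completed}
Let $a\in(0,1)$ and $1<\Gamma\le\infty$.
\begin{enumerate}[(i)]
\item If $\Psi$ contains $(K-c_a)_+$, then completed ejMCMC with $q\propto\pi e$ has cost at most $B(a)/(1-3\eta)$ and error at most $(\kappa\delta_a+2\eta)/(1-\eta)$ on $\cP(\Gamma,\Psi,\eta)$.
\item For all $b\ge0$, $\kappa D^+(b+1)\le\cE_\Gamma(b)\le\kappa D^+(b)$. Hence, if $\delta_a>0$, each batch or chain sampler with error at most $\kappa\delta_a$ has cost at least $B(a)-1$.
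\item Under Assumption~\ref{assum:miss}, $\cE_\Gamma(B(a))=\kappa\delta_a$.
\end{enumerate}
\end{theorem}

For comparison, the original ejMCMC deletes the fraction $\Pi P(K-c_a)_+/Z_P$ of the posterior. As $\eta\to0$, its error is therefore at most $\delta_a$, and Proposition~\ref{prop:algorithm} bounds its cost by $B(a)/(1-\delta_a)$. When only calibration is known ($\Gamma=\infty$, $\kappa=1$), it achieves the error bound $\delta_a$ at optimal cost, up to the factor $1/(1-\delta_a)$ and one simulation. For finite $\Gamma$, completion multiplies the error bound by $\kappa$ and also lowers the cost bound.

\section{Examples}
\label{sec:examples}

\subsection{A uniform kernel}
\label{sec:uniform}

Let $K(z)=\I(z\le\varepsilon)$ and $\Theta_a=\{\theta:L_F(\theta)\ge a\}$. Then
\[
c_a=\I_{\Theta_a},\qquad r^+_{c_a}=L_F\,\I_{\Theta\setminus\Theta_a},\qquad B(a)=\Pi(\Theta_a)/Z,\qquad\delta_a=\mu_F(\Theta\setminus\Theta_a).
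\]
Completed ejMCMC runs ABC-MCMC inside $\Theta_a$ and uses the GP-ABC likelihood outside. The original algorithm has error at least $\delta_a$ for every $\Gamma$, as the case $P=F$ shows. With $\Gamma=2$ and $\eta\to0$, completion divides this by three.

The special proposal is not needed here. With $q=\pi$, either algorithm makes at most $\Pi(\Theta_a)$ calls per transition on average. Since $W\le1$, a proposal of weight $W^*$ is accepted with probability at least $W^*$. The proof of Proposition~\ref{prop:algorithm} then gives $\tau_P\le1/\tilde Z_P$, and the cost bound is unchanged.

To see the size of the saving, take $\Pi=\mathcal{N}(0,I_p)$ and $L_F(\theta)=\ell\exp(-T|\theta|^2/2)$. Here $T$ plays the role of a sample size, and $0<\ell\le1/(1+\Gamma)$. Then $Z=\ell(1+T)^{-p/2}$ and $\mu_F=\mathcal{N}(0,I_p/(1+T))$. Assumption~\ref{assum:miss} holds for all $a\le\ell$.

Let $\chi_\delta$ be the upper $\delta$-quantile of the $\chi^2_p$ law, and choose $a$ so that $\Theta_a=\{|\theta|^2\le\chi_\delta/(1+T)\}$. Then $\delta_a=\delta$, and bounding the prior density by its maximum gives
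\[
B(a)\le C_p\,\chi_\delta^{p/2}/\ell,
\]
where $C_p$ depends only on $p$. The cost of error $\kappa\delta$ is thus bounded in $T$, whereas zero error costs at least $B(0+)=(1+T)^{p/2}/\ell$.

\subsection{A non-uniform kernel}

For other kernels, it is not enough to truncate the prior and clip the weight at a constant. Let $0<\delta<1/2$. Under $F$, suppose that $K(\Delta)=\delta$ on a set of prior mass $1-2\delta$, and that $K(\Delta)$ is Bernoulli with mean $\delta$ elsewhere. Then $L_F\equiv Z=\delta$, so the ABC likelihood does not distinguish the two sets.

Take $c=\delta$ on the first set and $c=1/2$ on the second. This cap lies between $c_{\delta+}$ and $c_\delta$, discards $\delta$, and has $\Pi(c)/Z=2-2\delta$. A cap of the form $c_0\I_A$ discards at least $1-\Pi(A)$ and at least $2\delta(1-c_0)$. If it discards at most $\delta$, then $\Pi(c_0\I_A)/Z\ge(1-\delta)/(2\delta)$. The ratio of the two costs is unbounded as $\delta\to0$.

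\section{Conclusion}
\label{sec:conclusion}

Capping the ABC kernel at a fixed predictive quantile solves an optimization problem. With a correct model and a suitable proposal, it is the best rule among chains that move between simulated pairs. With a calibrated model that may be wrong by a factor $\Gamma$, the minimax error is $\cE_\Gamma(b)$. The quantile cap comes within one simulation per draw of this optimum once the discarded mass is restored from the model.

The results have limits. We do not charge for training the model, checking its calibration or drawing proposals, and we report no numerical experiments. The simulators in the lower bound stay within a factor $\Gamma$ of the model but change rapidly with $\theta$, so a known modulus of continuity could let long runs do better. Finally, Theorem~\ref{th:minimax} concerns unweighted draws and uniform mixing times. It does not bound the variance of a weighted estimate of one posterior expectation, and it does not cover partial or coupled low-fidelity simulations.

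\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:algorithm}}

Let $H_\theta$ be the law of the weight that steps 3 and 4 produce at $\theta$, with $H_\theta$ the point mass at $0$ if $e(\theta)=0$. This law is supported on $[0,e(\theta)]$ and has mean $r(\theta)+P_\theta\phi=\tilde L_P(\theta)$.

Because $W^*\le e(\theta^*)$, steps 2 and 3 only anticipate the outcome of the test $w<RW^*/W$. So Algorithm 1 is the Metropolis--Hastings algorithm with proposal $q(d\theta^*\mid\theta)H_{\theta^*}(dW^*)$ and target
\[
\bar\nu(d\theta,dW)=W\,\Pi(d\theta)H_\theta(dW)/\tilde Z_P,
\]
as in Andrieu and Roberts (2009). This gives detailed balance and the marginal.

If $q\propto\pi e$, then $R=e(\theta)/e(\theta^*)$. Step 2 never rejects, and step 4 is reached with probability $\Pi(c-l)/\Pi(e)$. Since $W\le e(\theta)$, the acceptance probability is at least $W^*/e(\theta^*)$. Therefore
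\[
Q_P(x,d\theta^*,dW^*)\ge W^*\Pi(d\theta^*)H_{\theta^*}(dW^*)/\Pi(e),
\]
which is the stated minorization (compare Mengersen and Tweedie, 1996). The $j$-th term of $\tau_P$ is then at most $\{1-\tilde Z_P/\Pi(e)\}^j$. \qed

\subsection{Proof of Proposition~\ref{prop:quantile}}

If $U$ is uniform on $(0,1)$, then $h_U(\theta)\sim F_\theta$. Hence $r_c^+=\int_0^1(c_u-c)_+du$ and $r_c^-=\int_0^1(c-c_u)_+du$.

(i) At every $\theta$,
\[
r_c^++ac-\int_0^ac_u\,du=\int_0^a(c-c_u)_+\,du+\int_a^1(c_u-c)_+\,du .
\]
The right side is nonnegative, and it vanishes exactly when $c_{a+}\le c\le c_a$. Integrate against $\Pi/Z$ and use $\int_0^aB(u)\,du=\delta_a+aB(a)$.

(ii) Consider the functions
\[
\lambda c_{1-}\ \ (0\le\lambda\le1),\qquad
\lambda c_a+(1-\lambda)c_{a+}\ \ (0\le\lambda\le1,\ 0<a<1),\qquad
c_{0+}+\lambda\ \ (\lambda\ge0).
\]
This family is totally ordered pointwise and contains every $c_u$. As $g$ ranges over it, $\Pi(g)/Z$ covers $[0,B(1-)]$, all the intervals $[B(a+),B(a)]$, and $[B(0+),\infty)$. Their union is $[0,\infty)$.

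Choose $g_t$ in the family with $\Pi(g_t)=tZ$. The total order shows that $g_t$ is nondecreasing in $t$ and that $g_{B(a)}=c_a$ almost everywhere. It also shows that $c_u-g_t$ does not change sign on $\Theta$. Thus $\Pi(c_u-g_t)_+=Z(B(u)-t)_+$ and $\Pi(g_t-c_u)_+=Z(t-B(u))_+$. Integrate over $u$. \qed

\subsection{Proof of Theorem~\ref{th:pairs}}

Note that $1-\delta_a\ge aB(a)>0$. We may assume $n<\infty$ and $\Gap>0$. Let $\sigma(C)$ be the expected number of calls at parameters in $C$ during one stationary transition, so that $\sigma(\Theta)=n$. Each call returns a fresh draw from $F_\theta$. The expected number of simulated pairs in $A\subset\Theta\times\mathbb{R}$ is therefore $(\sigma\otimes F)(A)$.

The chain can enter $A$ only through a simulated pair. Taking $f=\I_A$ in the definition of the gap gives
\[
\Gap\,\nu(A)\{1-\nu(A)\}\le\Prob(X_0\notin A,\ X_1\in A)\le(\sigma\otimes F)(A).
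\]
The law $\nu$ is atomless, because $\nu\ll\Pi\otimes F$. Split $A$ into pieces of arbitrarily small $\nu$-measure and sum the inequalities. This yields $\Gap\cdot\nu\le\sigma\otimes F$.

Let $s$ be the density with respect to $\Pi$ of the absolutely continuous part of $\sigma$, and let $g=d\nu/d(\Pi\otimes F)$. Then $g(\theta,z)\le s(\theta)/\Gap$ almost everywhere. Put $c=(1-\delta_a)Zs/\Gap$. Since $\nu$ discards at most $\delta_a$,
\begin{equation}
\label{eq:dominate}
(1-\delta_a)Z\,g\le\min(K,c).
\end{equation}
Integrating gives $\Pi(r_c^+)/Z\le\delta_a$. By Proposition~\ref{prop:quantile}(i),
\[
B(a)\le\Pi(c)/Z\le(1-\delta_a)\,n/\Gap,
\]
which is \eqref{eq:pairs}.

The invariant law of ejMCMC has density $\min(K,c_a)/\{(1-\delta_a)Z\}$ with respect to $\Pi\otimes F$, so it discards at most $\delta_a$. Apply the proof of Proposition~\ref{prop:algorithm} with $l=r=0$, keeping $\Delta$ in the state. It gives $n=1$ and a minorization by the invariant law with constant $(1-\delta_a)/B(a)$. The gap is at least this constant, so equality holds in \eqref{eq:pairs}.

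Finally, suppose that some chain attains equality. Then $\Pi(c)/Z=B(a)$ and $\Pi(r_c^+)/Z\le\delta_a$, so equality holds in Proposition~\ref{prop:quantile}(i). If $B$ is continuous at $a$, then $c_{a+}=c_a$ almost everywhere, and hence $c=c_a$ almost everywhere. The two sides of \eqref{eq:dominate} now have the same integral, so they agree almost everywhere. \qed

\subsection{Proof of Theorem~\ref{th:minimax}(i)}

Fix a sampler of cost at most $b$, and let $\mathsf{e}$ be its error. Let $I=[\gamma/(1+\gamma),1/(1+\gamma)]$. Steps 1--3 show that
\begin{equation}
\label{eq:dual}
\mathsf{e}\ge(1-\gamma)\Big\{\int_0^1fB\,du-b\int_0^1f_+\,du\Big\}
\end{equation}
for every $\rho\in I$ and every measurable $f:(0,1)\to[-\rho,1-\rho]$ with $\int f=0$. If $\rho\in\{0,1\}$, then $f=0$ almost everywhere and there is nothing to prove. So let $0<\rho<1$.

\medskip
\noindent\emph{Step 1: a family of simulators.} Put
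\[
\beta=\frac{1-\gamma}{\rho(1-\rho)},\qquad\xi_j=1+(j-\rho)\beta f\quad(j=0,1),\qquad d=\beta\int f_+ .
\]
Both $\xi_j$ integrate to one and are at least $\gamma$. For finite $\Gamma$ they are at most $1+(1-\gamma)\Gamma=\Gamma$, because $\rho/(1-\rho)$ and its reciprocal are at most $\Gamma$. The total variation distance between these two densities is $d$.

Partition $\Theta$ into cells $A_1,\dots,A_k$ of prior mass $1/k$. For $\omega\in\{0,1\}^k$ and $\theta\in A_i$, let $P^\omega_\theta$ be the law of $h_U(\theta)$ when $U$ has density $\xi_{\omega_i}$. Then $P^\omega$ satisfies the first condition in \eqref{eq:class}. Moreover,
\[
\Pi P^\omega\psi-\Pi F\psi=\sum_i(\omega_i-\rho)z_i(\psi),\qquad
z_i(\psi)=\beta\int_{A_i}\int_0^1f(u)\psi(\theta,h_u(\theta))\,du\,\Pi(d\theta),
\]
and $|z_i(\psi)|\le\beta\|\psi\|_\infty/k$.

Write $\omega^{(i)}$ for $\omega$ with coordinate $i$ flipped. Let $G=\{\omega:P^\omega\in\cP\}$, and let $G_0$ be the set of $\omega\in G$ with $\omega^{(i)}\in G$ for all $i$. Now let the $\omega_i$ be independent Bernoulli variables with mean $\rho$. By Hoeffding's inequality, the finitely many sums above are all at most $\eta Z/2$ in absolute value, except with probability exponentially small in $k$. One flip changes each sum by $O(1/k)$. Hence
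\begin{equation}
\label{eq:good}
k\,\Prob(\omega\notin G_0)\to0\qquad(k\to\infty).
\end{equation}

\medskip
\noindent\emph{Step 2: the effect of one cell on the output.} For $\omega\in G$, put $\mu_i(\omega)=\mu_{P^\omega}(A_i)$ and $\nu_i(\omega)=\nu_{P^\omega}(A_i)$. We construct numbers $0\le v_i(\omega)\le\nu_i(\omega)$ such that
\begin{align}
\sum_i\{\mu_i(\omega)-v_i(\omega)\}_+&\le\mathsf{e}+C/k&&(\omega\in G),\label{eq:accurate}\\
\sum_i|v_i(\omega)-v_i(\omega^{(i)})|&\le db&&(\omega\in G_0),\label{eq:influence}
\end{align}
where $C$ does not depend on $k$ or $\omega$.

Both constructions use one coupling. Run a procedure under $P^\omega$ and under $P^{\omega^{(i)}}$, with the same input and the same internal randomness. While the two runs agree, use the same $U$ for calls outside $A_i$, and a maximal coupling of $\xi_0$ and $\xi_1$ for calls in $A_i$. Let $N_i$ be the number of calls in $A_i$ in the run under $P^\omega$. The probability that the runs first disagree at call $j$ is at most $d$ times the probability that this run makes a $j$-th call and places it in $A_i$. Summing over $j$, the outputs differ with probability at most $d\,\E_{P^\omega}N_i$.

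\emph{Chain samplers.} Take $v_i=\nu_i$, so that \eqref{eq:accurate} holds with $C=0$. Let $Q,\bar\nu$ and $Q',\bar\nu'$ be the kernels and invariant laws under $P^\omega$ and $P^{\omega^{(i)}}$. Apply the coupling to one transition started from $\bar\nu$. Since $\bar\nu Q=\bar\nu$, it gives $\|\bar\nu-\bar\nu Q'\|\le d\,\E_{P^\omega}N_i$. Since $\bar\nu Q'^j\to\bar\nu'$,
\[
\bar\nu-\bar\nu'=\sum_{j\ge0}(\bar\nu-\bar\nu Q')Q'^j .
\]
The kernel $Q'^j$ contracts total variation distances by the factor $\sup_{x,x'}\|Q'^j(x,\cdot)-Q'^j(x',\cdot)\|$. Therefore $\|\bar\nu-\bar\nu'\|\le(\sup_P\tau_P)\,d\,\E_{P^\omega}N_i$. As $\sum_i\E_{P^\omega}N_i=n_{P^\omega}$, summing over $i$ gives \eqref{eq:influence}.

\emph{Batch samplers.} Let $Y_i$ be the number of outputs in $A_i$, and take $v_i=\Prob(Y_i>0)/m\le\nu_i$. The coupling gives $|v_i(\omega)-v_i(\omega^{(i)})|\le d\,\E_{P^\omega}N_i/m$, and \eqref{eq:influence} follows.

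By pairwise independence, $\E Y_i^2\le m\nu_i+m^2\nu_i^2$. The Cauchy--Schwarz inequality then gives $v_i\ge\varphi(\nu_i)$, where $\varphi(x)=x/(1+mx)$. The function $\varphi$ is increasing and $1$-Lipschitz, and $x-\varphi(x)\le mx^2$. Hence
\[
(\mu_i-v_i)_+\le(\mu_i-\nu_i)_++m\mu_i^2 .
\]
Since $\mu_i\le1/\{k(1-\eta)Z\}$, we obtain \eqref{eq:accurate} with $C=m/\{(1-\eta)Z\}$.

\medskip
\noindent\emph{Step 3: averaging over $\omega$.} Set $\mu_i=v_i=0$ outside $G$. Conditioning on the coordinates other than $i$ shows that
\[
\E[(\omega_i-\rho)v_i(\omega)]\le\rho(1-\rho)\,\E|v_i(\omega)-v_i(\omega^{(i)})| .
\]
The left side of \eqref{eq:influence} never exceeds $k$, and $\sum_iv_i\le1$. So \eqref{eq:good} and \eqref{eq:influence} give
\begin{equation}
\label{eq:output}
\E\sum_i\omega_iv_i(\omega)\le\rho+\rho(1-\rho)db+o(1)=\rho+(1-\gamma)\,b\int f_++o(1).
\end{equation}
On the other hand, for $\omega\in G$,
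\[
\sum_i\omega_i\mu_i(\omega)=\frac{\sum_i\omega_i\{\Pi(\I_{A_i}L_F)+(1-\rho)z_i(K)\}}{Z+\sum_i(\omega_i-\rho)z_i(K)} .
\]
The numerator and the denominator have variance $O(1/k)$, and $\sum_iz_i(K)=\beta Z\int fB$. The left side lies in $[0,1]$, so bounded convergence gives
\begin{equation}
\label{eq:target}
\E\sum_i\omega_i\mu_i(\omega)\to\rho+(1-\gamma)\int fB .
\end{equation}
By \eqref{eq:accurate}, $\sum_i\omega_i(\mu_i-v_i)\le\mathsf{e}+C/k$. Combining this with \eqref{eq:output} and \eqref{eq:target} and letting $k\to\infty$ proves \eqref{eq:dual}.

\medskip
\noindent\emph{Step 4: optimizing over $f$.} Let $\mathcal{F}$ be the set of $f\in L^2(0,1)$ with $-\rho\le f\le1-\rho$ for some $\rho\in I$. It is convex, closed and bounded, hence weakly compact. For $t\in\mathbb{R}$ put
\[
\Phi(f,t)=\int f\,(B-t)-b\int f_+ .
\]
This function is affine in $t$. It is concave and norm-continuous in $f$, hence weakly upper semicontinuous. Sion's (1958) theorem allows the supremum and infimum of a concave--convex function on convex sets to be exchanged, provided that it is upper semicontinuous in the first argument, lower semicontinuous in the second, and one of the sets is compact. Also $\inf_t\Phi(f,t)=-\infty$ unless $\int f=0$. So \eqref{eq:dual} gives
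\[
\mathsf{e}\ge(1-\gamma)\sup_{f\in\mathcal{F}}\inf_{t\in\mathbb{R}}\Phi(f,t)=(1-\gamma)\inf_{t\in\mathbb{R}}\sup_{f\in\mathcal{F}}\Phi(f,t).
\]
For a given $\rho$, the best $f$ equals $1-\rho$ where $B>b+t$, equals $-\rho$ where $B<t$, and vanishes elsewhere. Thus
\begin{align*}
\sup_{f\in\mathcal{F}}\Phi(f,t)&=\max_{\rho\in I}\{(1-\rho)D^+(b+t)+\rho D^-(t)\}\\
&=\frac{\max\{D^+(b+t),D^-(t)\}+\gamma\min\{D^+(b+t),D^-(t)\}}{1+\gamma}.
\end{align*}
For $t\le0$ we have $D^-(t)=0$ and $D^+(b+t)\ge D^+(b)$, so the infimum may be restricted to $t\ge0$. Hence $\mathsf{e}\ge\cE_\Gamma(b)$. \qed

\subsection{Proof of Theorem~\ref{th:minimax}(ii)}
\label{sec:upper}

We use only that $0\le l\le c$, $\Pi(c-l)=bZ$, $\Pi(r_c^+)=Z\delta^+$ and $\Pi(r_l^-)=Z\delta^-$, with $r$ and $\alpha^\pm$ as in \eqref{eq:optimal}. Write
\[
r^+=r_c^+,\qquad r^-=r_l^-,\qquad M=\max(\delta^+,\delta^-)+\gamma\min(\delta^+,\delta^-).
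\]
For $P\in\cP$, let $R^+=P_\theta(K-c)_+$ and $R^-=P_\theta(l-K)_+$. The identity $K=l+\phi+(K-c)_+-(l-K)_+$ gives
\begin{equation}
\label{eq:difference}
L_P-\tilde L_P=(R^+-\alpha^+r^+)-(R^--\alpha^-r^-).
\end{equation}
Calibration gives $|\Pi(R^\pm-r^\pm)|\le\eta Z$, and $(1-\alpha^+)\delta^+=(1-\alpha^-)\delta^-$ by construction. Hence $|Z_P-\tilde Z_P|\le2\eta Z$ and $\tilde Z_P\ge(1-3\eta)Z$. By Proposition~\ref{prop:algorithm}, the cost is at most $b/(1-3\eta)$.

For finite $\Gamma$ we have $\gamma r^\pm\le R^\pm\le\Gamma r^\pm$. On this interval the convex function $x\mapsto|x-\alpha^\pm r^\pm|$ lies below its chord. That is,
\[
|R^\pm-\alpha^\pm r^\pm|\le\kappa(1+\alpha^\pm)r^\pm+\lambda^\pm(R^\pm-r^\pm),\qquad
\lambda^\pm=\frac{\Gamma+\gamma-2\alpha^\pm}{\Gamma-\gamma}\in[0,1],
\]
with equality at both endpoints. For $\Gamma=\infty$ the same bound holds with $\lambda^\pm=1$, by the triangle inequality. Integrating and using \eqref{eq:difference},
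\[
\Pi|L_P-\tilde L_P|\le\kappa Z\{(1+\alpha^+)\delta^++(1+\alpha^-)\delta^-\}+2\eta Z=2Z(\kappa M+\eta).
\]
Therefore
\[
\|\nu_P-\mu_P\|\le\frac{\Pi|L_P-\tilde L_P|+|Z_P-\tilde Z_P|}{2Z_P}\le\frac{\kappa M+2\eta}{1-\eta}.
\]
For the choice \eqref{eq:optimal}, $\kappa M=\cE_\Gamma(b)$. \qed

\subsection{Proof of Theorem~\ref{th:completed}}

(i) Apply Section~\ref{sec:upper} with $l=0$ and $c=c_a$. Then $b=B(a)$, $\delta^+=\delta_a$ and $\delta^-=0$. So $\alpha^+=1$, $r=r^+_{c_a}$ and $M=\delta_a$.

(ii) The upper bound is the value at $t=0$ in \eqref{eq:frontier}. For the lower bound, if $t\le1$ then $D^+(b+t)\ge D^+(b+1)$. If $t\ge1$ then
\[
D^-(t)\ge D^-(1)=D^+(1)\ge D^+(b+1),
\]
where the equality uses $\int B=1$. Now let a sampler have finite cost $b$ and error at most $\kappa\delta_a$. Theorem~\ref{th:minimax}(i) gives $D^+(b+1)\le D^+(B(a))$. The function $D^+$ is strictly decreasing wherever it is positive, so $b+1\ge B(a)$ when $\delta_a>0$.

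(iii) Under Assumption~\ref{assum:miss}, $B(u)=0$ for $u>1-\Gamma a$. Hence, for every $t\ge0$,
\[
D^-(t)\ge\Gamma at,\qquad D^+(B(a)+t)\ge\int_0^a\{B(u)-B(a)-t\}\,du=\delta_a-at .
\]
At $b=B(a)$, the bracket in \eqref{eq:frontier} is therefore at least $D^+(B(a)+t)+\gamma D^-(t)\ge\delta_a$. Equality holds at $t=0$. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.} 37.

Assouad, P. (1983). Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris} 296.

Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.

Cao, X., Wang, S. and Zhou, Y. (2024). Using early rejection Markov chain Monte Carlo and Gaussian processes to accelerate ABC methods. arXiv:2404.08898.

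Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{J. Amer. Statist. Assoc.} 118.

Everitt, R. G. and Rowi\'nska, P. A. (2021). Delayed acceptance ABC-SMC. \emph{J. Comput. Graph. Statist.} 30.

Fearnhead, P. and Prangle, D. (2012). Constructing summary statistics for approximate Bayesian computation. \emph{J. R. Stat. Soc. B} 74.

Flamich, G. and Wells, L. (2024). Some notes on the sample complexity of approximate channel simulation. arXiv:2405.04363.

Forrow, A. and Baker, R. E. (2021). Measuring the accuracy of likelihood-free inference. arXiv:2112.08096.

Gutmann, M. U. and Corander, J. (2016). Bayesian optimization for likelihood-free inference of simulator-based statistical models. \emph{J. Mach. Learn. Res.} 17.

J\"arvenp\"a\"a, M., Gutmann, M. U., Vehtari, A. and Marttinen, P. (2018). Gaussian process modelling in approximate Bayesian computation to estimate horizontal gene transfer in bacteria. \emph{Ann. Appl. Stat.} 12.

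Johndrow, J. E., Pillai, N. S. and Smith, A. (2020). No free lunch for approximate MCMC. arXiv:2010.12514.

Koenker, R. and Bassett, G. (1978). Regression quantiles. \emph{Econometrica} 46.

Kurennoy, A., Yarullin, R. and Reid, F. (2026). Metropolis--Hastings dominates importance resampling for policy composition. arXiv:2610.03480.

Lee, A. and {\L}atuszy\'nski, K. (2014). Variance bounding and geometric ergodicity of Markov chain Monte Carlo kernels for approximate Bayesian computation. \emph{Biometrika} 101.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

Marjoram, P., Molitor, J., Plagnol, V. and Tavar\'e, S. (2003). Markov chain Monte Carlo without likelihoods. \emph{Proc. Natl. Acad. Sci. USA} 100.

Mengersen, K. L. and Tweedie, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. \emph{Ann. Statist.} 24.

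Mitrophanov, A. Yu. (2005). Sensitivity and convergence of uniformly ergodic Markov chains. \emph{J. Appl. Probab.} 42.

Picchini, U. (2014). Inference for SDE models via approximate Bayesian computation. \emph{J. Comput. Graph. Statist.} 23.

Prescott, T. P. and Baker, R. E. (2020). Multifidelity approximate Bayesian computation. \emph{SIAM/ASA J. Uncertain. Quantif.} 8.

Shin, S., Pang, J. and Jun, K.-S. (2026). Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639.

Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8.

Su, Y., Wang, L., Santacatterina, M. and Joachims, T. (2019). CAB: continuous adaptive blending for policy evaluation and learning. \emph{ICML}.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{J. Amer. Statist. Assoc.} 101.

Verine, A., Pydi, M. S., Negrevergne, B. and Chevaleyre, Y. (2024). Optimal budgeted rejection sampling for generative models. \emph{AISTATS}; arXiv:2311.00460.

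Wang, Y.-X., Agarwal, A. and Dud\'ik, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. \emph{ICML}; arXiv:1612.01205.

Wilkinson, R. D. (2014). Accelerating ABC methods using Gaussian processes. \emph{AISTATS}.

\endgroup

\end{document}
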